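# Sharp worst-case uplift budgets and surplus losses in day-ahead electricity markets with hourly and block bids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized uplift problem of Ceyhan, Köksalan and Lokman. It clears a day-ahead electricity market under a budget $A$ on the total loss of accepted block bids and a budget $R$ on the total missed surplus of rejected ones. We ask which budgets can always be met, and how much surplus they cost. We assume that block bids are not linked or grouped and that hourly bids can balance every selection of blocks. Let $\Gamma$ be the sum of the blocks' price impacts, with the largest counted twice. We prove that the problem is feasible whenever $\sqrt A+\sqrt R\ge\sqrt\Gamma$, and that this threshold is best possible. For fixed positive budget shares strictly above it, a feasible solution can be found in polynomial time. For fixed shares below it, distinguishing infeasible markets from markets with an equilibrium is NP-hard under general linear network constraints. On and above the threshold, we determine the exact worst-case surplus loss over such networks. We also determine it asymptotically, under one budget, for a single zone with affine price curves and a fixed finite set of block profiles.

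*Keywords:* OR in energy, Day-ahead electricity market clearing problem, Uplift, Paradoxical bids, Worst-case analysis

## 1. Introduction

In this study, we determine how much uplift a market operator (MO) must allow in order to be sure that a day-ahead electricity market can be cleared. Block bids are indivisible, so the market clearing prices (MCPs) may leave some accepted blocks with a loss and some rejected blocks with a missed surplus. These are the paradoxically accepted bids (PABs) and the paradoxically rejected bids (PRBs). The European design excludes PABs (Martin et al., 2014; Madani & Van Vyve, 2015). The Turkish design described by Ceyhan et al. (2022) excludes PRBs.

Ceyhan et al. (2022) place both designs in one model, the generalized uplift problem **(SMILP-GU)**. It maximizes surplus subject to a budget $A$ on the total loss and a budget $R$ on the total missed surplus. They note that the model is feasible when $A=0$ and $R$ is unlimited, and that $A=R=0$ requires a zero duality gap. For other budgets, their Benders decomposition decides feasibility one order book at a time. A market rule, however, has to work for every order book.

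Madani & Van Vyve (2014) minimize the missed surplus in a given instance, and Ceyhan (2020) treats surplus, loss and missed surplus as three objectives. Ahunbay et al. (2025) study trade-offs between types of uplift at the efficient allocation.

The known general guarantees concern other prices or other quantities. The Shapley–Folkman lemma bounds the duality gap (Starr, 1969; Aubin & Ekeland, 1976), and hence the uplift under convex hull pricing (Gribik et al., 2007). Those prices need not keep the hourly bids at equilibrium, and the bound does not carry over to marginal pricing (Stevens et al., 2024). Milgrom & Watt (2025) charge buyers and sellers different prices, and Hübner (2026) bounds the duality gap of random markets. We know of no earlier result that identifies the budget pairs that are always feasible, or their cost in surplus.

In this paper, we answer both questions in terms of the total price impact $\Gamma$ of the blocks. All results concern blocks without links or exclusive groups, and assume that every selection of blocks can be balanced. Write $a=A/\Gamma$ and $r=R/\Gamma$.

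- **Feasibility.** All markets are feasible with budget shares $(a,r)$ if and only if $\sqrt a+\sqrt r\ge1$. For instance, $A=R=\Gamma/4$ always suffices, whereas $A=0$ can require $R=\Gamma$. Adding one quadratic term to the Benders master problem yields a feasible solution without any cut.
- **Surplus.** In this region, the budgets cost at most $\Gamma\ell(\min\{a,r\})$, where $\ell(a)=\frac12-a+a\ln 2a$ for $a\le\frac12$ and $\ell(a)=0$ otherwise. The bound is asymptotically tight under general linear network constraints. It is also tight in a single zone when $\min\{a,r\}\ge\frac14$.
- **A fixed horizon.** In a single zone with affine price curves, a fixed finite set of profiles and unlimited $R$, the cost is at most $\frac12(1-2\sqrt a)_+^2\,\Gamma+O(\sqrt\Gamma)$. The leading term is attained with one period.
- **Complexity.** For fixed $a,r>0$ with $\sqrt a+\sqrt r>1$, a feasible solution can be found in polynomial time. For $\sqrt a+\sqrt r<1$ and general linear network constraints, it is NP-hard to distinguish infeasible markets from markets with an equilibrium.

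Our main tool is a potential function in the tradition of Rosenthal (1973). For $A=0$ and affine prices, the function used in Section 4 is the known potential of weighted linear congestion games (Fotakis et al., 2005). Harmonic and logarithmic potentials are also familiar from cost sharing (Anshelevich et al., 2008; Chen & Roughgarden, 2009). The new step is to control two aggregate budgets with one potential, at no loss in the constants.

Section 2 states the model, and Section 3 establishes the feasibility threshold. Sections 4 and 5 treat the surplus loss in general markets and over a fixed horizon, respectively. Section 6 addresses complexity, and Section 7 concludes.

## 2. Surplus maximization under uplift budgets

### 2.1. Problem formulation

We write $x_+=\max\{x,0\}$ and use the following notation.

Sets and parameters:

- $T$, $B$: the sets of periods and block bids, with $n=|B|\ge1$
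- $q_b$: the profile of block $b$, indexed by zone–period pairs, with positive entries for demand and negative entries for supply (zero entries are allowed)
- $v_b$: the bid price of $b$ times the sum of the entries of $q_b$
- $A$, $R$: the budgets, denoted $\overline{TU}_{pab}$ and $\overline{TU}_{prb}$ by Ceyhan et al. (2022)

Decision variables:

- $y_b\in\{0,1\}$: the acceptance of block $b$, giving the net block demand $Q(y)=\sum_b q_by_b$

Hourly bids are step or piece-wise linear functions. In a network-constrained market, the net exports of the zones sum to zero in each period and satisfy given linear inequalities. Let $C(Q)$ be the minimum net cost at which the hourly bids and the network can deliver $Q$. The function $C$ is convex, and the market surplus is

$$W(y)=\sum_{b\in B}v_by_b-C(Q(y)).$$

Under marginal pricing (O'Neill et al., 2005), the MCP vectors for $y$ are the subgradients of $C$ at $Q(y)$. We assume that every $y\in\{0,1\}^B$ can be balanced and has an MCP vector. This holds, for example, if each zone has enough hourly supply at the price cap and enough hourly demand at the price floor.

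Given an MCP vector $\pi(y)$, block $b$ has the signed surplus $s_b(y)=v_b-\pi(y)\cdot q_b$. The total loss and the total missed surplus are

$$TU_{pab}=\sum_{b:y_b=1}(-s_b(y))_+,\qquad TU_{prb}=\sum_{b:y_b=0}(s_b(y))_+ .$$

After eliminating the hourly and auxiliary variables, the problem reads

$$\begin{aligned}\textbf{(SMILP-GU)}:\quad \text{Max}\quad & W(y)\\ \text{s.to.}\quad & TU_{pab}\le A,\quad TU_{prb}\le R,\\ & \pi(y)\in\partial C(Q(y)),\quad y\in\{0,1\}^B.\end{aligned}$$

Let $W^*=\max_{y\in\{0,1\}^B}W(y)$ be the optimal value of the master problem. The *surplus loss* $L(A,R)$ is $W^*$ minus the optimal value of **(SMILP-GU)**. It is infinite if that problem is infeasible.

The two budgets play symmetric roles. Replace each $(q_b,v_b)$ by $(-q_b,-v_b)$, and replace $C(Q)$ by $C(Q+\sum_bq_b)$. The substitution $y\mapsto\mathbf 1-y$ then preserves $W$ up to a constant and exchanges $TU_{pab}$ with $TU_{prb}$. We call the result the *mirror* market.

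### 2.2. Price impact

Fix any choice of MCP vectors $\pi(y)$. Let $y_b=0$ and $y'=y+e_b$, where $e_b$ is the unit vector of block $b$. Convexity gives $s_b(y')\le W(y')-W(y)\le s_b(y)$. We measure a block by the slack in these inequalities.

**Definition 1.** *Positive numbers $\gamma_b$ are **impact bounds** if, for all such $b$, $y$ and $y'$,*

$$s_b(y)-\frac{\gamma_b}2\;\le\; W(y')-W(y)\;\le\; s_b(y')+\frac{\gamma_b}2. \tag{1}$$

*The **total price impact** is $\Gamma=\bar\gamma+\sum_b\gamma_b$, where $\bar\gamma=\max_b\gamma_b$.*

Every market has impact bounds, and its mirror has the same ones. For price curves of bounded slope, they can be read from the order book.

**Proposition 1.** *Suppose that, in each zone–period pair $i$, the hourly price is a $\lambda_i$-Lipschitz function of hourly net supply on $\mathbb R$. Then $\gamma_b=\sum_i\lambda_iq_{b,i}^2$ satisfies (1), whatever the network constraints.*

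*Proof.* Let $\pi$ be the vector of hourly prices in an optimal dispatch for $Q$. Serving an additional demand $q$ without changing any net export gives

$$C(Q+q)\le C(Q)+\pi\cdot q+\tfrac12\sum_i\lambda_iq_i^2 .$$

Hence $\pi$ is the only subgradient at $Q$. Taking $q=q_b$ at $Q(y)$ and $q=-q_b$ at $Q(y')$ gives (1). ■

In a single zone with affine curves, this $\gamma_b$ is exactly the amount by which accepting $b$ lowers its own signed surplus.

Some of our examples use negative prices, which can be removed by adding a constant to all bid prices. Unlimited hourly quantities can be truncated beyond the range that the blocks reach.

## 3. Budgets that guarantee feasibility

### 3.1. A modified master problem

Let $u(y)=\sum_b\gamma_by_b$ be the accepted price impact. We add a function of this one linear expression to the master objective:

$$\textbf{(MP-}\varphi\textbf{)}:\quad \text{Max}\quad \Psi(y)=W(y)+\varphi(u(y))\qquad\text{s.to.}\quad y\in\{0,1\}^B .$$

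**Definition 2.** *A concave function $\varphi$ on $(-\bar\gamma,\Gamma)$ is **admissible** for $(A,R)$ if*

$$\frac12-\frac R{\Gamma-u}\;\le\;\frac{\varphi(u)-\varphi(u-\bar\gamma)}{\bar\gamma}\;\le\;\frac Au-\frac12\qquad\forall u\in(0,\Gamma). \tag{2}$$

**Proposition 2.** *Let $\varphi$ be admissible and $\eta\ge0$. If no change of a single block decision increases $\Psi(y)$ by more than $\eta$, then $TU_{pab}\le A+n\eta$ and $TU_{prb}\le R+n\eta$ at $y$. In particular, every optimal solution of* **(MP-$\varphi$)** *is feasible for* **(SMILP-GU)**.

*Proof.* Write $u=u(y)$.

*Part 1.* Let $b$ be accepted, so that $0<u<\Gamma$. We use, in turn, (1), the hypothesis, and concavity together with (2):

$$\begin{aligned}-s_b(y)&\le\frac{\gamma_b}2+W(y-e_b)-W(y)\\&\le\frac{\gamma_b}2+\eta+\varphi(u)-\varphi(u-\gamma_b)\le\eta+\frac{\gamma_b}uA .\end{aligned}$$

The impacts of the accepted blocks sum to $u$, which gives the first bound.

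*Part 2.* Let $b$ be rejected, and put $u'=u+\bar\gamma<\Gamma$. The same steps, with (2) applied at $u'$, give

$$s_b(y)\le\frac{\gamma_b}2+\eta-\big(\varphi(u+\gamma_b)-\varphi(u)\big)\le\eta+\frac{\gamma_b}{\Gamma-u'}R .$$

The impacts of the rejected blocks sum to $\Gamma-u'$, which gives the second bound. ■

When $\eta=0$, the proof also shows that no block uses more than its proportional share of the relevant budget.

### 3.2. The threshold

**Proposition 3.** *If $\sqrt A+\sqrt R\ge\sqrt\Gamma$, then* **(SMILP-GU)** *is feasible. Conversely, let $a,r\ge0$ and $\sqrt a+\sqrt r<1$. There are arbitrarily large markets with one zone, one period, an affine price curve and identical blocks that are infeasible for $A=a\Gamma$ and $R=r\Gamma$.*

*Proof. Part 1.* Choose $\alpha\in[0,1]$ with $\alpha^2\Gamma\le A$ and $(1-\alpha)^2\Gamma\le R$. Let

$$\varphi(u)=\Big(2\alpha-\frac12\Big)u-\frac{u(u+\bar\gamma)}{2\Gamma}. \tag{3}$$

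The middle term of (2) equals $2\alpha-\frac12-u/\Gamma$. The arithmetic–geometric mean inequality gives

$$2\alpha-\frac u\Gamma\le\frac{\alpha^2\Gamma}u,\qquad 2(1-\alpha)-\frac{\Gamma-u}\Gamma\le\frac{(1-\alpha)^2\Gamma}{\Gamma-u}.$$

These imply the two inequalities in (2), so Proposition 2 applies.

*Part 2.* Choose a rational $\alpha\in(\sqrt a,1-\sqrt r)$ and an $n$ for which $k=\alpha(n+1)$ is an integer. Take $n$ unit demand blocks with price zero, and the price curve $\pi=Q-k+\alpha$. Then $\gamma_b=1$ and $\Gamma=n+1$.

If at least $k$ blocks are accepted, each loses at least $\alpha$. Hence $TU_{pab}\ge\alpha^2\Gamma>A$.

Otherwise, at least $n-k+1=(1-\alpha)\Gamma$ blocks are rejected, and each misses at least $1-\alpha$. Hence $TU_{prb}\ge(1-\alpha)^2\Gamma>R$. ■

Part 2 is exact for finite $n$. In particular, the term $\bar\gamma$ cannot be dropped from $\Gamma$.

## 4. Surplus loss under uplift budgets

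### 4.1. A logarithmic bound

Define the nonincreasing function

$$\ell(a)=\int_0^1\Big(\frac12-\frac ax\Big)_+dx .$$

We have $\ell(0)=\frac12$, $\ell(a)=\frac12-a+a\ln2a$ for $0<a\le\frac12$, and $\ell(a)=0$ for $a\ge\frac12$.

**Proposition 4.** *If $\sqrt A+\sqrt R\ge\sqrt\Gamma$, then*

$$L(A,R)\le\Gamma\,\ell\big(\min\{A,R\}/\Gamma\big).$$

*Proof.* An unlimited budget may be replaced by $\Gamma$. Choose the unit of money so that $\bar\gamma=1$. For $u>-1$, let

$$h(u)=\sum_{j\ge1}\Big(\frac1j-\frac1{j+u}\Big).$$

This function is concave. It satisfies $h(u)-h(u-1)=1/u$ for $u>0$, and $h'(u)=\sum_{j\ge1}(j+u)^{-2}\ge1/(u+1)$. Put

$$\varphi_1(u)=Ah(u)-\frac u2,\qquad \varphi_2(u)=Rh(\Gamma-1-u)+\frac u2 .$$

The middle term of (2) equals the upper limit for $\varphi_1$ and the lower limit for $\varphi_2$. These limits are correctly ordered, because the Cauchy–Schwarz inequality gives

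$$\frac Au+\frac R{\Gamma-u}\ge\frac{(\sqrt A+\sqrt R)^2}\Gamma\ge1 .$$

Thus $\varphi_1$, $\varphi_2$ and all their convex combinations are admissible.

Let $y^*$ attain $W^*$, and write $u^*=u(y^*)$. For any admissible $\varphi$, an optimal solution $y$ of **(MP-$\varphi$)** is feasible and satisfies

$$W^*-W(y)\le\varphi(u(y))-\varphi(u^*). \tag{4}$$

*Case 1.* If $\varphi_1'(u^*)\le0$, take $\varphi=\varphi_1$. By concavity, the right-hand side of (4) is nonpositive when $u(y)\ge u^*$. Otherwise it is at most

$$\int_0^{\Gamma-1}(-\varphi_1'(x))_+\,dx\le\int_0^{\Gamma-1}\Big(\frac12-\frac A{x+1}\Big)_+dx\le\Gamma\ell(A/\Gamma).$$

*Case 2.* If $\varphi_2'(u^*)\ge0$, take $\varphi=\varphi_2$. The right-hand side of (4) is nonpositive when $u(y)\le u^*$. Otherwise it is at most $\Gamma\ell(R/\Gamma)$, since $\varphi_2'(x)\le\frac12-R/(\Gamma-x)$.

*Case 3.* If $\varphi_1'(u^*)>0>\varphi_2'(u^*)$, take the convex combination whose derivative vanishes at $u^*$. It is maximized at $u^*$, so (4) shows that no surplus is lost. ■

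Once the budgets meet the threshold, the guarantee therefore depends only on the smaller of the two.

### 4.2. Network-constrained markets and tightness

We use the following construction here and in Section 6. Let $G(y)=\min_j(c_j+g_j\cdot y)$ be a minimum of finitely many affine functions. By adding a constant to $G$, we may assume that all $c_j\ge0$.

Take one period. Give each block its own zone, where it supplies one unit at price zero and there are no hourly bids. Add two zones, $0$ and $*$, with unlimited hourly supply and demand at prices $0$ and $1$, respectively. Constrain the net exports $\delta$ by

$$-\delta_*-\sum_bg_{j,b}\delta_b\le c_j\qquad\forall j.$$

Zone $0$ absorbs the imbalance, and the surplus equals the import of zone $*$. Hence $W=G$ on a neighborhood of $[0,1]^B$. The possible vectors $s(y)$ are the convex combinations of those $g_j$ that attain the minimum at $y$. We call this *the market of $G$*. Its constraints have the flow-based form used by Ceyhan et al. (2022), but we do not claim that their coefficients arise from a physical grid.

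**Proposition 5.** *For every $a\in[0,\frac12)$, there is a sequence of network-constrained markets with $\bar\gamma/\Gamma\to0$ and*

$$L(a\Gamma,\infty)\ge(\ell(a)-o(1))\,\Gamma .$$

*If $a\ge\frac14$, single-zone markets with a growing number of periods suffice.*

*Proof. Part 1.* We construct a market with $\gamma_b=1$ and $\Gamma=n+1$. Put

$$A=a\Gamma,\qquad \theta_k=\min\Big\{\frac12,\frac{A+1}k\Big\},\qquad g(k)=\sum_{i=1}^k\Big(\frac12-\theta_i\Big).$$

For a binary vector $x$ with $|x|=k$ ones, let $\sigma_b(x)=-\theta_k$ if $x_b=1$, and $\sigma_b(x)=1-\theta_{k+1}$ otherwise. Take the market of

$$G(y)=\min_{x\in\{0,1\}^B}\big\{g(|x|)+\sigma(x)\cdot(y-x)\big\}.$$

Suppose that a binary $y\ne x$ arises from $x$ by $i$ acceptances and $j$ rejections. If $i=0$, then

$$g(|y|)-g(k)\le0<j\theta_k=\sigma(x)\cdot(y-x).$$

If $i\ge1$, then

$$g(|y|)-g(k)<i/2\le\sigma(x)\cdot(y-x).$$

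So at a binary $y$, only $x=y$ attains the minimum. It follows that $W(y)=g(|y|)$ and $s(y)=\sigma(y)$, and (1) holds with equality for $\gamma_b=1$.

With $k$ accepted blocks, $TU_{pab}=\min\{k/2,A+1\}$. Feasibility requires $k\le2A$, and then $W=0$. On the other hand, $W^*=g(n)=(\ell(a)-o(1))\Gamma$.

*Part 2.* Let $\frac14\le a<a'<\frac12$. For $z\in[0,1]$, define

$$\theta(z)=\min\{\tfrac12,a'/z\},\qquad f(z)=z-1+\theta(z),\qquad g(z)=\int_0^z\big(\tfrac12-\theta(x)\big)dx,$$

with $\theta(0)=\frac12$. Since $a'>\frac14$, the slope of $\theta$ lies in $[-1,0]$. Hence $f$ is nondecreasing and $1$-Lipschitz, and $g(z)\le\frac12(z-2a')_+^2$. Extend $f$ by constants outside $[0,1]$.

Take $m$ supply blocks and $m$ demand blocks, all with price zero, and the following periods:

- For each pair of a supply block and a demand block, one period in which only these two blocks trade, one unit each, at price $Q/m$.
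- One period in which every demand block buys one unit, at price $f(Q/m)$.
- One period in which every supply block sells one unit, at price $-f(-Q/m)$.

Proposition 1 gives $\gamma_b=1+1/m$, so $\Gamma=2m+O(1)$.

Let $x$ and $z$ be the accepted fractions of the supply and demand blocks. Then $-s_b=x-z+\theta(x)$ for an accepted supply block, and $-s_b=z-x+\theta(z)$ for an accepted demand block. Normalizing $W(\mathbf 0)=0$, we obtain

$$\frac{TU_{pab}}m\ge(x-z)^2+x\theta(x)+z\theta(z),\qquad \frac Wm=g(x)+g(z)-\frac{(x-z)^2}2 .$$

If $x,z\ge2a'$, then $TU_{pab}\ge2a'm>a\Gamma$ for large $m$. In a feasible solution, we may therefore assume by symmetry that $z<2a'$. Then $g(z)=0$ and $g(x)\le\frac12(x-z)^2$, so $W\le0$. Accepting every block gives $W=2m\ell(a')$. Letting $a'$ decrease to $a$ proves the claim.

To obtain piece-wise linear hourly bids, interpolate $f$ at the multiples of $1/m$. This changes no MCP and changes $W$ by $O(1)$. ■

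A finite $R$ can only increase $L$, and mirroring exchanges the two budgets. For the market of $G$, mirroring amounts to using $G(\mathbf 1-y)$. We thus obtain the complete worst-case function.

**Corollary 1.** *Over all network-constrained markets of Section 2 and all $a,r\ge0$,*

$$\sup\frac{L(a\Gamma,r\Gamma)}\Gamma=\begin{cases}\ell(\min\{a,r\})&\text{if }\sqrt a+\sqrt r\ge1,\\ \infty&\text{otherwise.}\end{cases}$$

## 5. Markets with a fixed horizon

The examples of Section 4 need more zones or periods as the number of blocks grows. We now consider a single zone with a fixed set of periods and affine price curves $\pi_t=\pi_t^0+\lambda_tQ_t$, where $\lambda_t>0$. The profiles belong to a fixed finite set $\mathcal P$ of nonzero rational vectors, as they do under a lot size and a maximum block size. The bid prices, the intercepts and the number of blocks are arbitrary. We take $\gamma_b=\sum_t\lambda_tq_{b,t}^2$.

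Multiply the quantities of period $t$ by $\sqrt{\lambda_t}$. Then $\gamma_b=\|q_b\|^2$. For $y,z\in[0,1]^B$ and $x=Q(y)-Q(z)$, we have

$$s_b(y)=s_b(z)-q_b\cdot x,\qquad W(y)=W(z)+\sum_bs_b(z)(y_b-z_b)-\tfrac12\|x\|^2. \tag{5}$$

The idea is to move the prices at random by rejecting a bounded number of blocks. We prove the required statement about the rescaled profiles in Appendix A.

**Lemma 1.** *For every $D>0$, there is an integer $K$, depending only on $D$ and the rescaled set $\mathcal P$, with the following property. Let $J\subseteq\mathcal P$, $\|d\|\le D$ and $\theta\in[0,\frac12]$. There are random integers $k_q\in[0,K]$ such that $x=d-\sum_{q\in J}k_qq$ satisfies*

$$\mathbb E\Big(q\cdot x-\big(\tfrac12-\theta\big)\|q\|^2\Big)_+\le\frac\theta2\|q\|^2\qquad\forall q\in J.$$

**Proposition 6.** *For the markets of this section, there is a constant $\kappa$, depending only on $\mathcal P$ and the slopes, such that*

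$$L(A,\infty)\le\tfrac12\Big(\big(\sqrt\Gamma-2\sqrt A\big)_++\kappa\Big)^2 .$$

*For every $a\in[0,\frac14)$, there are arbitrarily large single-period markets with unit blocks for which $L(a\Gamma,\infty)\ge\frac12(1-2\sqrt a)^2\Gamma-O(1)$.*

*Proof. Part 1.* We first solve a relaxation. Fix $A'\ge0$, to be chosen later, and let $\tau(u)=(\frac12-2A'/u)_+$, extended continuously to $u=0$. Let $z$ maximize

$$W(z)-\int_0^{u(z)}\tau(w)\,dw\qquad\text{over }[0,1]^B.$$

This objective is linear once $Q(z)$ and $u(z)$ are fixed. We may therefore assume that $z$ has at most $|T|+1$ fractional coordinates.

Write $u=u(z)$, $\tau=\tau(u)$ and $\theta=\frac12-\tau$, so that $\theta u\le2A'$. Optimality gives $s_b(z)\ge\tau\gamma_b$ if $z_b>0$, and $s_b(z)\le\tau\gamma_b$ if $z_b<1$. By (5) and the arithmetic–geometric mean inequality,

$$W^*-W(z)\le\tau\cdot(\Gamma-u)\le\tfrac12\big(\sqrt\Gamma-2\sqrt{A'}\big)_+^2. \tag{6}$$

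*Part 2.* Round $z$ down to $y^0$. The vector $d=Q(y^0)-Q(z)$ has norm at most $D=(|T|+1)\max_{q\in\mathcal P}\|q\|$. Take $K$ from Lemma 1, and let $M=D+K\sum_{q\in\mathcal P}\|q\|$.

Call a block accepted in $y^0$ *exposed* if $s_b(z)\le M\|q_b\|$. Let $J$ be the set of profiles with at least $K$ exposed blocks. Apply Lemma 1, and obtain $y$ from $y^0$ by rejecting $k_q$ exposed blocks of each profile $q\in J$. Then $x=Q(y)-Q(z)$ has norm at most $M$.

By (5), a block accepted in $y$ loses at most $(q_b\cdot x-\tau\gamma_b)_+$. There are three kinds of accepted blocks:

- Blocks that are not exposed lose nothing.
- Exposed blocks with profiles in $J$ lose at most $\theta u/2\le A'$ in total, in expectation.
- There are at most $K|\mathcal P|$ other exposed blocks, and each loses at most $M\|q_b\|$.

Hence some outcome has $TU_{pab}\le A'+K_1$, for a constant $K_1$.

The vectors $y$ and $z$ differ in boundedly many coordinates. Each is fractional in $z$, with $s_b(z)=\tau\gamma_b$, or belongs to an exposed block. Thus (5) gives $W(y)\ge W(z)-K_2$ in every outcome. The constants $K_1$ and $K_2$ depend only on $\mathcal P$ and the slopes.

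Let $\kappa=2\sqrt{K_1}+\sqrt{2K_2}$. If $A\ge K_1$, take $A'=A-K_1$. The upper bound then follows from (6) and $\sqrt{A'}\ge\sqrt A-\sqrt{K_1}$. If $A<K_1$, the claimed bound is at least $\Gamma/2$, so it follows from Proposition 4.

*Part 3.* For the lower bound, take one period with $\pi=Q-\frac12$. Let $0<\theta<\frac12$ and $\tau=\frac12-\theta$. There are $m$ unit demand blocks with price $\tau$ and $m$ unit supply blocks with price $-\tau$, so $\Gamma=2m+1$.

Suppose that $i$ demand blocks and $j$ supply blocks are accepted. If $i>j$, each accepted demand block loses at least $\theta$. If $i\le j$, each accepted supply block does. Feasibility therefore requires $\max\{i,j\}\le A/\theta$. With $Q=i-j$,

$$W=\tau(i+j)-\tfrac12Q(Q-1)\le2\tau A/\theta,$$

whereas $W^*\ge2\tau m$. Taking $\theta=\sqrt a$ if $a>0$, and $\theta=1/m$ if $a=0$, gives the claim. ■

In these markets, the budget $A=\Gamma/4$ keeps the surplus loss bounded as the number of blocks grows. No smaller fixed share of $\Gamma$ guarantees this. By mirroring, the same statements hold for $L(\infty,R)$. Table 1 compares the two bounds.

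*Table 1: Asymptotic worst-case surplus loss as a fraction of $\Gamma$, for unlimited $R$*

| $A/\Gamma$ | 0 | 0.01 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|---|
| General markets | 0.500 | 0.451 | 0.239 | 0.077 | 0 |
| Markets of Section 5 | 0.500 | 0.320 | 0.068 | 0 | 0 |

## 6. Computational complexity

We now show that the curve $\sqrt a+\sqrt r=1$ is also a computational threshold. All data are rational, and valid impact bounds are part of the input.

**Proposition 7.** *Fix $a,r>0$ with $\sqrt a+\sqrt r>1$. A feasible solution of* **(SMILP-GU)** *with $A=a\Gamma$ and $R=r\Gamma$ can be found in polynomial time.*

*Proof.* Choose rational $\alpha\in[0,1]$ and $\varepsilon>0$ with $\alpha^2+\varepsilon\le a$ and $(1-\alpha)^2+\varepsilon\le r$. The function (3) is admissible for $(\alpha^2\Gamma,(1-\alpha)^2\Gamma)$. Starting from $y=\mathbf 0$, repeatedly change the block decision that increases $\Psi$ most. Stop when this increase $\eta$ is at most $\varepsilon\Gamma/n$.

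The final solution is feasible by Proposition 2, and a linear program recovers suitable MCPs. Each iteration solves $n$ linear or convex quadratic programs.

It remains to bound the number of iterations. Let $\Delta=\max\Psi-\Psi(y)$. Before termination, concavity of $W$ and Proposition 2 give, for every binary $y'$,

$$W(y')-W(y)\le\sum_bs_b(y)(y_b'-y_b)\le TU_{pab}+TU_{prb}\le\Gamma+2n\eta .$$

Since $|\varphi'|\le\frac32$ on $[0,\Gamma-\bar\gamma]$, we obtain $\Delta\le\frac52\Gamma+2n\eta$. While $\Delta\ge5\Gamma$, each iteration therefore multiplies $\Delta$ by at most $1-1/(4n)$. The initial value of $\Delta/\Gamma$ is at most exponential in a polynomial of the input size, so this phase has polynomial length. At most $5n/\varepsilon$ further iterations follow. ■

**Proposition 8.** *Fix $a,r\ge0$ with $\sqrt a+\sqrt r<1$. For single-period markets with general linear network constraints, it is NP-hard to distinguish between the following cases:*

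1. **(SMILP-GU)** *is feasible with $A=R=0$.*
2. **(SMILP-GU)** *is infeasible with $A=a\Gamma$ and $R=r\Gamma$.*

*Proof. Part 1.* We reduce from 3SAT, with $p$ variables and no variable repeated within a clause. For an assignment $z$, let $t(z)$ be the minimum number of true literals in a clause. This is a minimum of affine functions.

Fix a rational $\alpha\in(\sqrt a,1-\sqrt r)$. For an $m$ such that $k=\alpha(m+1)$ is an integer, let

$$f(j)=\min\big\{(1-\alpha)(j-k+\tfrac12),\,-\alpha(j-k+\tfrac12)\big\}.$$

Let $\mu$ be the maximum of $f$ over the integers. Choose a small rational constant $\varepsilon>0$ so that every other value of $f$ at an integer is below $\mu-3\varepsilon$. Take the market of

$$G(y,z)=\min\Big\{\mu,\;f\Big(\sum_by_b\Big)+\varepsilon\big(t(z)-\tfrac12\big)\Big\},$$

with $m$ blocks $y$ and $p$ blocks $z$. It has two network constraints for each clause, and one more.

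*Part 2.* We check that $\gamma_b=1+6\varepsilon$ is valid for all blocks. For a $z$-block, both its signed surplus and its effect on $W$ lie in $[-\varepsilon,\varepsilon]$, so (1) holds.

At binary points, $G-f$ lies in $[-\varepsilon/2,5\varepsilon/2]$. The effect of a $y$-block on $W$ is thus within $3\varepsilon$ of the corresponding increment of $f$. These increments equal $1-\alpha$ up to $k-1$, then $\frac12-\alpha$ from $k-1$ to $k$, and $-\alpha$ afterwards. The two terms defining $G$ never tie at a binary point, which leaves two cases.

*Case 1.* If the second term is smaller, the signed surplus of a $y$-block is the slope of $f$. This is within $\frac12$ of both adjacent increments.

*Case 2.* If $\mu$ is smaller, the signed surplus is zero, and $\sum_by_b$ maximizes $f$ over the integers. The point $k-1$ is a maximizer only if $\alpha\ge\frac12$, and $k$ is one only if $\alpha\le\frac12$. Both adjacent increments therefore lie in $[-\frac12,\frac12]$.

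Thus (1) holds, and $\Gamma=(1+6\varepsilon)(m+p+1)$. By taking $\varepsilon$ small enough and $m=O(p)$ large enough, we ensure that

$$\alpha^2(m+1)>a\Gamma,\qquad(1-\alpha)^2(m+1)>r\Gamma .$$

*Part 3.* If the formula is satisfiable, take a satisfying $z$ and a $y$ with $f(\sum_by_b)=\mu$. Case 2 applies, so all signed surpluses vanish, and the solution is feasible with $A=R=0$.

Otherwise, $t(z)=0$ for every binary $z$, and Case 1 always applies. If $\sum_by_b\ge k$, then $TU_{pab}\ge\alpha k>a\Gamma$. If $\sum_by_b<k$, then $TU_{prb}\ge(1-\alpha)(m-k+1)>r\Gamma$. ■

## 7. Conclusions

We determined which budgets make the generalized uplift problem feasible for every order book with unlinked, ungrouped blocks that can always be balanced. An MO can announce the rule $A=\alpha^2\Gamma$, $R=(1-\alpha)^2\Gamma$ for any $\alpha\in[0,1]$ and be certain that the market clears. The endpoints of this family exclude PABs and PRBs, respectively, and the sum of the budgets is halved at its midpoint. A feasible solution comes from one modified master problem, and can serve as a first incumbent in a Benders decomposition.

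Our results describe the worst case, and we report no experiments. Actual order books may need much smaller budgets. The polynomial-time algorithm guarantees feasibility only, since the proof of Proposition 4 uses optimal solutions of master problems.

Three questions remain open. The first is the exact worst-case loss in a single zone with an unrestricted horizon when the smaller budget is below $\Gamma/4$. The second is whether Proposition 6 extends to nonlinear price curves. The third is how linked and mutually exclusive blocks change the threshold.

## Appendix A. Proof of Lemma 1

There are finitely many sets $J$, so it suffices to find $K$ for one of them. The rescaled profiles are the image of rational vectors under an invertible linear map. Hence their linear relations have a rational basis, and each subset of them generates a lattice.

*Part 1.* Let $J_0$ be the set of profiles that have a positive coefficient in some relation $\sum_{q\in J}\nu_qq=0$ with $\nu\ge0$. Adding such relations and using rationality, we obtain one with positive integer coefficients on all of $J_0$.

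Let $E$ be the span of $J_0$, and let $\mathcal L$ be the lattice that $J_0$ generates. By adding multiples of this relation, every element of $E$ can be written as a nonnegative combination of $J_0$. Likewise, every element of $\mathcal L$ is a nonnegative integer combination of $J_0$. Let $\rho$ be the covering radius of $\mathcal L$ in $E$, and let $P$ be the orthogonal projection onto $E^\perp$.

Suppose that $J\ne J_0$. The convex hull of $\{Pq:q\in J\setminus J_0\}$ does not contain zero, since otherwise a nonnegative relation would involve a profile outside $J_0$. Its point $w$ of minimum norm satisfies $q\cdot w\ge\|w\|^2>0$ for all $q\in J\setminus J_0$. Approximating its coefficients by rationals and scaling gives a nonnegative integer combination $v$ of $J\setminus J_0$ with

$$q\cdot Pv\ge\|q\|(D+2\rho)\qquad\forall q\in J\setminus J_0. \tag{A.1}$$

If $J=J_0$, put $v=0$. In both cases, $v$ is independent of $d$ and $\theta$.

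*Part 2.* Let $X=(I-P)(d-v)+\mathcal L\subseteq E$. For $c\in E$, define

$$F(c)=\max_{\xi\in X}\big(c\cdot\xi-\tfrac12\|\xi\|^2\big)=\tfrac12\|c\|^2-\tfrac12\operatorname{dist}(c,X)^2 .$$

The function $F$ is convex, and $\partial F(c)$ is the convex hull of the points of $X$ nearest to $c$. The convex function $2\theta F(c)+(\frac12-\theta)\|c\|^2$ is at least $\frac12\|c\|^2-\theta\rho^2$, so it has a minimizer $c$. Its optimality condition provides a random point $\xi\in X$, always nearest to $c$, with

$$c=-2\theta\,\mathbb E(\xi-c). \tag{A.2}$$

Since $\|\xi-c\|\le\rho$, we have $\|c\|\le\rho$ and $\|\xi\|\le2\rho$.

Put $x=P(d-v)+\xi$. The vector $d-v-x$ belongs to $\mathcal L$ and has norm at most $D+\|v\|+2\rho$. There are finitely many such lattice vectors, and each is a nonnegative integer combination of $J_0$. Hence $x$ has the required form, with $K$ independent of $d$ and $\theta$.

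*Part 3.* For $q\in J\setminus J_0$, inequality (A.1) gives $q\cdot x\le0$, and the claim follows.

For $q\in J_0$, we have $q\cdot x=q\cdot\xi$. The points $\xi\pm q$ belong to $X$ and are no closer to $c$ than $\xi$ is. Therefore

$$Z=\frac{q\cdot(\xi-c)}{\|q\|^2}\in\Big[-\frac12,\frac12\Big].$$

Let $\zeta=\mathbb EZ$ and $\beta=\theta(1-2\zeta)\in[0,1]$. By (A.2),

$$\Big(\frac{q\cdot x}{\|q\|^2}-\frac12+\theta\Big)_+=\Big(Z-\frac12+\beta\Big)_+\le\beta\Big(Z+\frac12\Big).$$

The last inequality holds at $Z=\pm\frac12$, and hence between these points by convexity. The expectation of its right-hand side is $\frac\theta2(1-4\zeta^2)\le\frac\theta2$. ■
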